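# A Constrained Eigenvalue Problem and Its Random Homogeneous Counterpart

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

We compare two constrained eigenvalue problems. The data are

- $A$: real symmetric $n$-by-$n$ matrix,
- $c$: sum of the vectors of an orthonormal eigenbasis of $A$,
- $t$: number with $0<t<\sqrt n$,
- $N$: $n$-by-$m$ matrix with independent standard normal entries, $m\ge1$.

The first problem asks for the stationary values of $x^TAx$ under the constraints
$$c^Tx=t,\qquad x^Tx=1, \tag{1}$$
and the second for those under the constraints
$$N^Tx=0,\qquad x^Tx=1. \tag{2}$$

Both belong to the class treated by Gander, Golub and von Matt [7], who set the two cases apart. The homogeneous case is an ordinary eigenvalue problem [8]. We write $\theta_1\le\dots\le\theta_{n-m}$ for its eigenvalues and put $\theta_i=+\infty$ for $i>n-m$. The inhomogeneous case leads to a secular equation, or to a quadratic eigenvalue problem, of which only the smallest root is used in [7].

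How many homogeneous constraints is the single inhomogeneous one worth? The answer is about $t^2$, for saddle points as well as for the minimum. Let $x$ be a nondegenerate stationary point under (1), with value $v$ and Morse index $j$, and suppose that $\nu>0$ in the Lagrange equation $Ax=\lambda x+\nu c$. We prove that there is an absolute constant $\gamma$ such that, for all $r\ge0$,
$$\begin{aligned}
\sqrt m\ge t+\gamma(1+r)\ &\Longrightarrow\ \mathbb P(\theta_{j+1}>v)\ge1-e^{-r^2/2},\\
\sqrt m\le t-\gamma(1+r)\ &\Longrightarrow\ \mathbb P(\theta_{j+1}<v)\ge1-e^{-r^2/2}.
\end{aligned}\tag{3}$$
Thus the other real roots of the secular equation locate specified interior eigenvalues of the homogeneous problem. The constant depends neither on the dimensions nor on the spectrum of $A$. A window of constant width cannot be avoided (Section 6.2).

For $j=0$, the first line of (3) is a standard consequence of Gordon's comparison theorem [9]. As $n\to\infty$, the spectral edges of (2) are described by free probability [4,6,10,14], and exact separation of eigenvalues by gaps goes back to Bai and Silverstein [1]. For covariance matrices, Knowles and Yin [11] obtain a finer accuracy than ours at edges that satisfy regularity assumptions.

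The closest result we know that needs no such assumptions is that of Bandeira, Cipolloni, Schröder and van Handel [2, Theorem 2.2]. It applies to all symmetric Gaussian matrices. For the bordered matrix used below, it locates the spectrum as a set, with an error of order $(n+m)^{1/4}\log^{3/4}(n+m)$. For this matrix we locate the edges to within an absolute constant, from both sides, and identify the index of the eigenvalue at each edge.

The proof borrows three ideas. We follow a resolvent along a random characteristic [15]. We keep a barrier inside the spectrum, in the spirit of [3]. We project a few directions out of a Brownian motion, as in [13].

## 2 REDUCTION OF THE PROBLEM

We may assume that $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ and $c=(1,\dots,1)^T$, since the law of $N$ is orthogonally invariant. We repeatedly use the following inertia formula [5]. If $S$ is symmetric and $Z$ has $l$ independent columns, then
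$$\operatorname{In}\begin{bmatrix}S&Z\\Z^T&0\end{bmatrix}=\operatorname{In}\big(S|_{\ker Z^T}\big)+(l,l,0), \tag{4}$$
where In lists the numbers of positive, negative and zero eigenvalues.

**2.1 Stationary Points** Let $Ax=\lambda x+\nu c$, with $x$ satisfying (1). If $\nu=0$, then $x$ is an eigenvector of $A$, and its eigenvalue has multiplicity at least $t^2$. We exclude this case. If $\nu<0$, we replace $A$ by $-A$, so that eigenvalues and indices are counted from the top. From now on $\nu>0$. Then
$$x_i=\frac{\nu}{\alpha_i-\lambda},\qquad v=\lambda+\nu t,$$
and $\lambda$ is a zero of the secular function of [7], which here reads
$$f(\lambda)=t^2\,\frac{c^T(A-\lambda I)^{-2}c}{\big(c^T(A-\lambda I)^{-1}c\big)^2}-1. \tag{5}$$
We define
$$k:=\#\{i: x_i<0\}=\#\{i:\alpha_i<\lambda\},\qquad \omega:=\sum x_i^3 .$$
Differentiation gives $f'(\lambda)=2(t\omega-1)/(\nu t)$.

The Morse index is the number of negative eigenvalues of $A-\lambda I$ on $\{c,x\}^\perp$. With $Z=[c\ \ x]$ we have
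$$Z^T(A-\lambda I)^{-1}Z=\frac1\nu\begin{bmatrix}t&1\\1&\omega\end{bmatrix}.$$
By (4) and a Schur complement, the point is nondegenerate exactly when $f'(\lambda)\ne0$. Its index is $k$ if $f'(\lambda)>0$, and $k-1$ if $f'(\lambda)<0$.

Up to a constant factor, (5) is the derivative of the function by which Huang [10, (2.4)] describes the support of a free convolution power. This explains why edges appear.

**2.2 Other Constraints** Any system of linear constraints with nonzero right-hand side can be recombined so that only one equation is inhomogeneous. The others are eliminated as in [7]. Let the remaining constraint vector have components $c_i$ in an eigenbasis of the reduced matrix.

If the $c_i^2$ are positive rationals, we can scale the constraint so that they are integers. Repeating the $i$-th eigenvalue $c_i^2$ times then produces a problem of the form (1) with the same function (5) and the same values $v$. In this sense our choice of $c$ is a normalization.

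**2.3 The Bordered Matrix** For a unit vector $x$ without zero entries and with sum $t>0$, put
$$D(x):=\operatorname{diag}(1/x_i-t).$$
At a stationary point, $D(x)=(A-vI)/\nu$. For symmetric $Y$ of order $n+m$, partitioned into blocks of orders $n$ and $m$, we define
$$\mathcal S[Y]:=\begin{bmatrix}(\operatorname{tr}Y_{22})I_n&0\\0&(\operatorname{tr}Y_{11})I_m\end{bmatrix},\qquad W:=\begin{bmatrix}0&N\\N^T&0\end{bmatrix}.$$
With $R=\operatorname{diag}(x_1,\dots,x_n,-m^{-1/2}I_m)$ we then have the identity
$$R^{-1}+\mathcal S[R]+W=\begin{bmatrix}D(x)&N\\N^T&0\end{bmatrix}+(t-\sqrt m)I. \tag{6}$$
Both diagonal blocks of $R$ have Frobenius norm one. We shall show that the left side of (6) has an eigenvalue of known index near zero.

## 3 A MATRIX FLOW

In this section $R$ is any nonsingular symmetric matrix of order $n+m$ with $\|R\|_F^2\le2$, and
$$K:=R^{-1}+\mathcal S[R].$$
All constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the spectral norm.

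**3.1 Notation** Let $J=\operatorname{diag}(I_n,-I_m)$ and $\langle Y,Y'\rangle=\operatorname{tr}YY'$. We identify a matrix of the form $W$ with its $n$-by-$m$ block, and let $H_1,\dots,H_{nm}$ correspond to the matrix units. For symmetric $Y$ and $Y'$,
$$\sum_eH_eYH_e=\mathcal S[Y]+Y_{\rm off},\qquad
\langle Y,\mathcal S[Y']\rangle=\tfrac12\big(\operatorname{tr}Y\operatorname{tr}Y'-\operatorname{tr}JY\operatorname{tr}JY'\big), \tag{7}$$
where $Y_{\rm off}$ consists of the off-diagonal blocks of $Y$. We use the quantities
$$p_l:=\operatorname{tr}R^l,\qquad \beta:=\operatorname{tr}JR^2,\qquad \chi:=\operatorname{tr}JRJR .$$

**3.2 Construction** We replace $N$ by a standard Brownian motion and obtain a process $W_\tau$ with $W_1$ distributed as $W$. The aim is to let $R$ move with $W_\tau$ while five of the above quantities receive no noise.

**LEMMA 3.1.** On a suitable probability space there is a continuous process $R_\tau$, $0\le\tau<1$, of nonsingular symmetric matrices with $R_0=R$ and the following properties.

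1. The increments of $W_\tau$ are independent of the past of both processes, and $p_2\le2/(1-\tau)$.
2. We have
$$K+W_\tau=R_\tau^{-1}+(1-\tau)\mathcal S[R_\tau]-E_\tau,\qquad \mathbb E\sup_\tau\|E_\tau\|=O(1). \tag{8}$$
3. The functions $p_2,\beta,\chi,p_3,p_4$ are locally Lipschitz in $\tau$, and almost everywhere
$$\begin{aligned}
\dot p_2&=\tfrac12(p_2^2-\beta^2)+O(p_4),\\
\dot\beta&=\tfrac12\beta(p_2-\chi)+O(p_4),\\
\dot\chi&=\tfrac12(\beta^2-\chi^2)+O(p_4),\\
\dot p_3&=\tfrac32\big(p_2p_3-\beta\operatorname{tr}JR^3\big)+O(p_4^{5/4}),\\
\dot p_4&=2\big(p_2p_4-\beta\operatorname{tr}JR^4\big)+p_3^2-(\operatorname{tr}JR^3)^2+O(p_4^{3/2}).
\end{aligned}\tag{9}$$

**PROOF.** Regard the five quantities as functions of $X=R^{-1}$. Let $\Gamma:\mathbb R^{n\times m}\to\mathbb R^5$ be their derivative with respect to the off-diagonal block. For $\eta>0$ put
$$\Pi:=\Gamma^*(\Gamma\Gamma^*+\eta^2I)^{-1}\Gamma .$$
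This operator depends smoothly on $X$ and has rank at most 5. It satisfies $0\preceq\Pi\preceq I$ and $\|\Gamma(I-\Pi)\|\le\eta$.

Let $H_e'=(I-\Pi)H_e$ and $\mathcal Q[Y]=\sum_eH_e'YH_e'$. In an eigenbasis of $\Pi$, this sum differs from the one in (7) by at most five terms $ZYZ$ with $\|Z\|\le1$. Hence
$$\mathcal Q=\mathcal S+\mathcal E,\qquad\|\mathcal E[Y]\|_F\le6\|Y\|_F. \tag{10}$$

Starting from $X_0=R^{-1}$, we solve
$$dX=dM+(\mathcal Q[R]+3R)\,d\tau,\qquad dM=(I-\Pi)\,dW,\qquad R=X^{-1},$$
and stop when $p_2$ reaches $3/(1-\tau)$. On each interval $[0,T]$ with $T<1$, the coefficients are then bounded uniformly in $\eta$. In particular, $X$ neither explodes nor becomes singular. Itô's formula gives
$$dR=-R\,dM\,R-3R^3d\tau .$$

*The five quantities.* The drift of $p_l$ is
$$\frac l2\sum_{i+j=l-2}\langle R^{i+2},\mathcal Q[R^{j+2}]\rangle-3l\,p_{l+2}.$$
The drifts of $\beta$ and $\chi$ are
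$$\langle RJR,\mathcal Q[R^2]\rangle-6\operatorname{tr}JR^4,\qquad
\langle RJR,\mathcal Q[RJR]\rangle-6\operatorname{tr}JRJR^3 .$$
We have $\|RJR\|_F^2\le p_4$ and $\|R^l\|_F\le p_4^{l/4}$ for $l\ge2$. So (7) and (10) show that the drifts have the form (9). For $p_2$, the term $-6p_4$ outweighs the contribution of $\mathcal E$, and the drift is at most $p_2^2/2$. The five martingale parts have quadratic variation $O(\eta^2)$.

*The error.* Define $E_\tau$ by (8) up to the stopping time, and keep it constant afterwards. Then $E_0=0$ and
$$dE=-\Pi\,dW+(\mathcal E[R]+3R)\,d\tau+(1-\tau)\,\mathcal S[dR].$$
We bound the three terms in turn.

- The first is a martingale whose off-diagonal block has mean square Frobenius norm at most 5.
- The second has norm at most $9\sqrt{p_2}\,d\tau=O((1-\tau)^{-1/2})\,d\tau$.
- The third is determined by the two scalars $(1-\tau)\,d\operatorname{tr}R_{aa}$, $a=1,2$. Their drifts are at most $3(1-\tau)p_2^{3/2}=O((1-\tau)^{-1/2})$. Their quadratic variations grow at a rate of at most $2(1-\tau)^2p_2^2=O(1)$.

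Doob's inequality gives $\mathbb E\sup\|E_\tau\|=O(1)$.

*The limit.* As $\eta\to0$, the laws of $(X,W,E)$ are tight for locally uniform convergence on $[0,1)$, because the coefficients are bounded. Take a limit point. The independence of the increments persists, and so does the bound on $E$, by Fatou's lemma.

The martingale parts of the five quantities vanish in the limit. Thus the integrated forms of (9) and of $\dot p_2\le p_2^2/2$ hold as long as $p_2<3/(1-\tau)$. Since $p_2(0)\le2$, the last inequality gives $p_2\le2/(1-\tau)$. The limit is therefore never stopped. □

## 4 EIGENVALUES OF THE BORDERED MATRIX

Let $R$ and $K$ be as in Section 3. Suppose that $R$ has $d$ negative eigenvalues, and let $\mu_1\le\dots\le\mu_{n+m}$ be the eigenvalues of $K+W$. We write $\gamma_0>0$ for an absolute constant that serves in both of the following theorems.

**4.1 Separation** Up to a bounded error, zero separates the spectrum of $K+W$ as it separates that of $R$.

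**THEOREM 4.1.** We have $\mathbb E\mu_d\le\gamma_0$ and $\mathbb E\mu_{d+1}\ge-\gamma_0$, whenever these eigenvalues exist.

**PROOF.** The matrix $R_\tau^{-1}$ is continuous and nonsingular, so it always has $d$ negative eigenvalues. As $\tau\to1$,
$$(1-\tau)\|\mathcal S[R_\tau]\|\le(1-\tau)\sqrt{(n+m)p_2}\to0 .$$
By (8) and Weyl's inequality, $\mu_d\le\sup\|E_\tau\|$ and $\mu_{d+1}\ge-\sup\|E_\tau\|$. □

**4.2 Attainment** Now assume in addition that $R$ is block diagonal and that both blocks have Frobenius norm one.

**THEOREM 4.2.** If $\operatorname{tr}R^3\ge0$, then $\mathbb E\mu_{d+1}\le\gamma_0$. If $\operatorname{tr}R^3\le0$, then $\mathbb E\mu_d\ge-\gamma_0$.

**PROOF.** Since $W$ and $-W$ have the same law, it suffices to treat $\operatorname{tr}R^3\ge0$. We fix a small absolute constant $\varepsilon>0$. The constants in $O(\cdot)$ do not depend on it until Step 4. Let $\tau_*$ be the first time at which
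$$\operatorname{tr}|R_\tau|^3\ge\varepsilon p_2 .$$
We claim that $\tau_*<1$ and that $R_{\tau_*}$ has an eigenvalue of at least $\varepsilon/4$.

If $\tau_*=0$, this is immediate: the positive eigenvalues carry at least half of $\operatorname{tr}|R|^3$. In Steps 1 to 3 we assume $\tau_*>0$ and consider times up to $\tau_*$.

*Step 1: Normalization.* Put
$$b=\frac\beta{p_2},\quad \xi=\frac\chi{p_2},\quad q=\frac{p_4}{p_2^2},\quad g=\frac{p_3}{p_2^{3/2}},\quad \bar g=\frac{\operatorname{tr}|R|^3}{p_2^{3/2}} .$$
Then $|b|,|\xi|,q\le1$ and $|g|\le\sqrt q$. Moreover,
$$q\le\bar g^{4/3},\qquad \bar g\le\varepsilon p_2^{-1/2}. \tag{11}$$
The Cauchy–Schwarz inequality gives
$$(\operatorname{tr}JR^3)^2=\big\langle\tfrac12(JR+RJ),R^2\big\rangle^2\le\tfrac12(p_2+\chi)\,p_4 .$$
In the new time $\sigma$, defined by $d\sigma=\frac12p_2\,d\tau$, the equations (9) yield
$$\begin{aligned}
(\log p_2)'&=1-b^2+O(q),\\
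b'&=b(b^2-\xi)+O(q),\\
\xi'&=(1+\xi)(b^2-\xi)+O(q),\\
(\log q)'&\ge1-\xi-O(|b|+\sqrt q),\\
g'&=\tfrac32g+O(|b|\sqrt q+q^{5/4}).
\end{aligned}\tag{12}$$
Initially $p_2=2$, $b=0$, $\xi=1$ and $g\ge0$.

*Step 2: Growth of $q$.* As long as $|b|\le\varepsilon$, (11) and (12) give $(\log p_2)'\ge\frac12$. Hence $q\le\varepsilon^{4/3}e^{-\sigma/3}$.

Also $\xi'>0$ when $-\frac12\le\xi\le-\frac14$, so $\xi$ stays above $-\frac12$. In the derivative of $b/(1+\xi)$ the main terms cancel, and only $O(q)$ remains. Therefore
$$|b(\sigma)|=O\Big(\int_0^\sigma q\Big)=O(\varepsilon^{4/3}). \tag{13}$$
For small $\varepsilon$ this is less than $\varepsilon$, so the assumption $|b|\le\varepsilon$ never fails.

Next, $\xi'\le-\xi+O(\varepsilon)$ gives $\xi\le e^{-\sigma}+O(\varepsilon)$. Thus $(\log q)'\ge0.96-e^{-\sigma}$, and
$$q(u)\le e\,q(\sigma)\,e^{-0.96(\sigma-u)}\qquad(u\le\sigma). \tag{14}$$
Now (13) improves to $b=O(q)$. It follows that $(\log p_2)'=1+O(q)$, and so
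$$e^\sigma\le p_2\le4e^\sigma. \tag{15}$$

*Step 3: The claim.* The last line of (12) now reads $g'=\frac32g+O(q^{5/4})$. By (14),
$$g\ge-O\big(q^{5/4}e^{0.3\sigma}\big).$$
By (11) and (15), $q^{5/4}\le\bar g^{5/3}\le\varepsilon^{2/3}e^{-\sigma/3}\bar g$. Since $0.3<1/3$, we obtain $g\ge-\bar g/2$ for small $\varepsilon$. So the positive eigenvalues carry at least a quarter of $\operatorname{tr}|R|^3$. At time $\tau_*$ their cubes sum to at least $\varepsilon p_2/4$, and the largest is at least $\varepsilon/4$.

To see that $\tau_*<1$, put $s=2/p_2$. Then $ds/d\tau=-1+O(q)$ and $d\tau=s\,d\sigma$. Using (14), (15) and (11),
$$\int_0^\tau q\,d\tau=O\big(q\,e^{-0.96\sigma}\big)=O(\varepsilon^{4/3}s).$$
Hence $s\le2(1-\tau)$. If $\tau_*$ were not reached, $p_2$ would tend to infinity. This contradicts $\varepsilon p_2\ge\operatorname{tr}|R|^3\ge p_2^{3/2}/\sqrt{n+m}$.

*Step 4: Changing one sign.* Write $R_*=R_{\tau_*}$ and $s_*=1-\tau_*$. Let $\rho\ge\varepsilon/4$ be the largest eigenvalue of $R_*$, with unit eigenvector $z$. The matrix
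$$\hat R:=R_*-2\rho zz^T$$
has $d+1$ negative eigenvalues, and $s_*\|\hat R\|_F^2\le2$. Replacing $R_*$ by $\hat R$ changes $R_*^{-1}+s_*\mathcal S[R_*]$ in norm by at most
$$2/\rho+2s_*\rho\le8/\varepsilon+2\sqrt2 .$$
By (8), the matrix $K+W_1$ therefore differs by at most $\|E_{\tau_*}\|+O(1)$ from
$$\sqrt{s_*}\,\Big(\tilde R^{-1}+\mathcal S[\tilde R]+\tilde W\Big),\qquad \tilde R=\sqrt{s_*}\,\hat R,\quad \tilde W=\frac{W_1-W_{\tau_*}}{\sqrt{s_*}} .$$
Conditionally on the past, $\tilde W$ is distributed as $W$. Theorem 4.1, applied to $\tilde R$, gives $\mathbb E\mu_{d+1}\le O(1)$. □

Each $\mu_i$ is a 1-Lipschitz function of $N$ in the Frobenius norm. By Gaussian concentration [12], each of the events
$$\mu_i>\mathbb E\mu_i+r,\qquad\mu_i<\mathbb E\mu_i-r \tag{16}$$
has probability at most $e^{-r^2/2}$.

## 5 THE NUMBER OF CONSTRAINTS

We fix $r\ge0$ and put $L:=\gamma_0+r+1$. An event is called *likely* if its probability is at least $1-e^{-r^2/2}$.

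**5.1 First Consequences** Let $x$ be a unit vector without zero entries and with sum $t>0$. Define $k$ and $\omega$ as in Section 2.1. Let $\vartheta_1\le\vartheta_2\le\cdots$ be the eigenvalues of $D(x)$ on $\ker N^T$, continued by $+\infty$. Statements about $\vartheta_k$ presuppose $k\ge1$.

**LEMMA 5.1.**

1. If $\sqrt m\ge t+L$, then $\vartheta_{k+1}>0$ is likely. If also $\omega\sqrt m\le1$, then $\vartheta_k>0$ is likely.
2. If $\sqrt m\le t-L$, then $\vartheta_k<0$ is likely. If also $\omega\sqrt m\ge1$, then $\vartheta_{k+1}<0$ is likely.

**PROOF.** For $m\ge n$ only the first item can apply, and it is trivial. Let $m<n$. The matrix $R$ in (6) has $d=m+k$ and $\operatorname{tr}R^3=\omega-m^{-1/2}$. By (4) and (6), $\vartheta_i$ almost surely has the sign of $\mu_{m+i}+\sqrt m-t$. Now apply Theorems 4.1 and 4.2, together with (16). □

**5.2 The Main Theorem** The additional conditions in Lemma 5.1 compare $1/\omega$ with $\sqrt m$, whereas the Morse index compares $1/\omega$ with $t$. We close this gap by rescaling $D(x)$ and appending coordinates.

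Let $x$ be a stationary point under (1) with $\nu>0$ and value $v$. Take $i=k+1$ if $f'(\lambda)\ge0$, and $i=k$ if $f'(\lambda)\le0$. At a degenerate point both choices are allowed. Otherwise $i-1$ is the Morse index. Put $\gamma:=70(\gamma_0+1)$.

**THEOREM 5.2.** If $\sqrt m\ge t+\gamma(1+r)$, then $\theta_i>v$ is likely. If $\sqrt m\le t-\gamma(1+r)$, then $\theta_i<v$ is likely.

**PROOF.** We have $\theta_i-v=\nu\vartheta_i$ and $\gamma(1+r)\ge70L$. Lemma 5.1 settles the first assertion for $i=k+1$ and the second for $i=k$. Two cases remain, and they share the following construction.

Define $y_e(w)$, $e=1,\dots,n$, by
$$\frac1{y_e(w)}-1=e^w\Big(\frac1{tx_e}-1\Big),\qquad h(w):=\sum_ey_e(w).$$
The matrix $\operatorname{diag}(1/y_e-1)$ is a positive multiple of $D(x)$. Each $y_e$ keeps its sign until it has a pole. With $a_e=y_e(y_e-1)$ we find $y_e'=a_e$, and
$$h'=\sum a_e,\qquad h''=\sum(2y_e-1)a_e,\qquad h'''=h'+6\sum a_e^2 .$$
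At $w=0$ we have $h=t^2$, $h'=0$ and $h''=2t^2(t\omega-1)$. Hence
$$h'(w)=h''(0)\sinh w+6\int_0^w\sinh(w-u)\sum a_e(u)^2\,du. \tag{17}$$
Not all $y_e$ equal 1, because $t<\sqrt n$. Finally, put
$$\Lambda:=8L(t+33L).$$

*Case 1: $t\omega\ge1$ and $\sqrt m\le t-70L$.* We must show that $\vartheta_{k+1}<0$ is likely.

Since $h''(0)=2\sum y_e^2(y_e-1)\ge0$, some $y_e(0)$ exceeds 1. So $h''\to+\infty$ at the first positive pole. Up to that pole, (17) and its derivative give
$$0\le h-t^2\le h'\le h'' .$$
Take the smallest $w\ge0$ with $h''(w)\ge\Lambda$. If $w=0$, put $l=0$. Otherwise $0<h'(w)\le\Lambda$. In that case we append to $y(w)$ a number $l=\lceil4\Lambda\rceil$ of entries equal to $y_*\in(0,\frac12]$, where
$$l\,y_*(1-y_*)=h'(w). \tag{18}$$
The resulting vector $\tilde y$ satisfies $\sum\tilde y_e=\sum\tilde y_e^2=:\tilde t^{\,2}$. Thus $\tilde x=\tilde y/\tilde t$ is a unit vector with sum $\tilde t$ and $k$ negative entries.

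As $ly_*\le2\Lambda$, we have $t^2\le\tilde t^{\,2}\le t^2+3\Lambda$. So $\tilde t\le t+33L$ and $\Lambda\ge8L\tilde t$. The new entries contribute nonnegative terms to
$$\sum(2\tilde y_e-1)\tilde y_e(\tilde y_e-1)=2\tilde t^{\,2}(\tilde t\tilde\omega-1).$$
This sum is therefore at least $\Lambda$, and $\tilde t\tilde\omega\ge1+4L/\tilde t$.

Let $\tilde m=\lfloor(\tilde t-L)^2\rfloor$. Then $\sqrt{\tilde m}\ge\tilde t-2L$, and
$$\tilde\omega\sqrt{\tilde m}\ge(1+4L/\tilde t)(1-2L/\tilde t)\ge1 .$$
By Lemma 5.1, $D(\tilde x)$ is likely to have at least $k+1$ negative eigenvalues under $\tilde m$ random constraints. Since $t\ge70L$, we have $l\le48Lt$ and
$$m+l\le t^2-70Lt+48Lt\le(t-2L)^2\le\tilde m .$$
So the same conclusion holds under $m+l$ constraints.

Write these constraints as $N_1^Tu+N_2^Tu'=0$, where $u'$ holds the $l$ new coordinates. Let the $m$ orthonormal columns of $Z$ span $\ker N_2$. The constraints imply $(N_1Z)^Tu=0$, and $N_1Z$ is distributed as $N$.

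The matrix $D(\tilde x)$ is the direct sum of a positive multiple of $D(x)$ and a positive diagonal matrix. So the map $(u,u')\mapsto u$ carries a negative definite subspace of $D(\tilde x)$ injectively to one of $D(x)$. This proves the assertion.

*Case 2: $t\omega\le1$ and $\sqrt m\ge t+70L$.* We must show that $\vartheta_k>0$ is likely.

Since $h''(0)=2\sum y_e(y_e-1)^2\le0$, some $y_e(0)$ is negative. So $k\ge1$, and $h''\to-\infty$ as $w$ decreases to the first negative pole. Between this pole and zero, (17) gives
$$0\le h'\le-h'',\qquad h\le t^2 .$$
Take the largest $w\le0$ with $h''(w)\le-\Lambda$. If $w<0$, we append $l=\lceil4\Lambda\rceil$ entries as in (18), now with $y_*\in[\frac12,1)$. These contribute nonpositive terms to the cubic sum above. We obtain
$$\tilde t^{\,2}\le t^2+4\Lambda+1\le(t+33L)^2,\qquad \tilde t\tilde\omega\le1-4L/\tilde t .$$

Let $\tilde m=\lceil(\tilde t+L)^2\rceil$. Then $\sqrt{\tilde m}\le\tilde t+2L$, which gives $\tilde\omega\sqrt{\tilde m}\le1$ and $\tilde m\le m$. By Lemma 5.1, $D(\tilde x)$ is likely to have at most $k-1$ nonpositive eigenvalues under $\tilde m$ random constraints. Setting the new coordinates to zero and imposing $m-\tilde m$ further constraints cannot increase this number. □

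This proves (3).

## 6 EXAMPLES

The constant $\gamma$ has not been optimized, and we report no numerical experiments. The following three illustrations are analytic.

**6.1 Spectral Gaps** Consider two nondegenerate stationary points with $\nu>0$ and values $v_1<v_2$. Let the first have index $k-1$ and belong to a level $t_1\ge\sqrt m+\gamma(1+r)$. Let the second have index $k$ and belong to a level $t_2\le\sqrt m-\gamma(1+r)$.

With probability at least $1-2e^{-r^2/2}$, exactly $k$ of the $\theta_i$ lie below $v_1$, and none lies in $[v_1,v_2]$. The multipliers needed for this test are real eigenvalues of the quadratic eigenvalue problems of [7] at the two levels.

**6.2 Width of the Window** Let $A=\operatorname{diag}(-1,1,\dots,1)$, $n\ge3$, and $t=(1+\sqrt{n-1})/\sqrt2$. The minimum under (1) is $v=0$. It is attained at $x_1=1/\sqrt2$, with all other entries equal and positive, and it has $\nu>0$ and $f'(\lambda)>0$.

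For $m<n$ we have $\theta_1=1-2\|Pe_1\|^2$, where $P$ projects onto $\ker N^T$. Hence $\mathbb P(\theta_1<0)$ is the probability that a $\chi^2_{n-m}$ variable exceeds an independent $\chi^2_m$ variable. If $n\to\infty$ and $\sqrt m-t\to u$, the central limit theorem gives
$$\mathbb P(\theta_1<v)\to\Phi(-2u-\sqrt2),$$
where $\Phi$ is the normal distribution function. So the width of the window in (3) and its Gaussian tails are optimal up to constants.

**6.3 Covariance Matrices** Let $\Sigma=\operatorname{diag}(\delta_1,\dots,\delta_n)$ be positive definite. Let $a>0$ differ from all $\delta_i$, and suppose that exactly $k$ of them exceed $a$. For $t>0$ assume that
$$\sum\frac{\delta_i^2}{(a-\delta_i)^2}\le t^2,\qquad\text{and put}\qquad \zeta:=a\Big(t^2+\sum\frac{\delta_i}{a-\delta_i}\Big).$$
With $x_i=\delta_i/(t(\delta_i-a))$ and $R=\operatorname{diag}(x_1,\dots,x_n,-m^{-1/2}I_m)$ we have $\|R\|_F^2\le2$ and
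$$R^{-1}+\mathcal S[R]+W=\begin{bmatrix}-ta\,\Sigma^{-1}&N\\N^T&-\zeta(ta)^{-1}I\end{bmatrix}+(t-\sqrt m)I .$$
The Schur complement of the leading block in the first term is $(N^T\Sigma N-\zeta I)/(ta)$. Theorem 4.1 and (16) therefore give two statements.

1. If $t\ge\sqrt m+L$, it is likely that at most $k$ eigenvalues of $N^T\Sigma N$ are greater than or equal to $\zeta$.
2. If $t\le\sqrt m-L$, it is likely that at least $k$ of them exceed $\zeta$.

For $t^2=m$, the condition on $a$ and the formula for $\zeta$ are those that describe the limiting gaps in [1]. For Gaussian data, exact separation thus holds in every dimension and for every positive definite $\Sigma$, once $\sqrt m$ is shifted by $\pm L$.
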